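# EXPONENTIAL LOWER BOUNDS FOR COST-GUIDED PIVOTING IN THE MAXIMUM BALANCED FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Cui's network simplex method for the maximum balanced flow problem leaves the entering arc unspecified. A standard way to choose it is to fix an auxiliary cost function and keep the current flow cheapest among those of its value. We construct networks with $m$ arcs on which this takes $2^{\Omega(\sqrt m)}$ pivots for every cost function that distinguishes some two balanced flows of equal value. With $k$ distinct balancing rates, $21\le k\le m^{1/2-\epsilon}$, the shortest cost-guided (coherent) path has $m^{\Theta(k)}$ edges in the worst case. The method also gives general polytopes with $n$ facets on which every coherent monotone path for a given objective has length $2^{\Omega(n)}$, improving the bound $2^{\Omega(\sqrt n)}$ of Black and Xue.

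## 1. Introduction

In the maximum balanced flow problem of M. Minoux [11], one maximizes the value of a source-to-sink flow while limiting the share of that value carried by each arc. W. Cui [6] gave a network simplex method for this problem and proved it finite by a lexicographic choice of the leaving arc. Any eligible arc may enter. For ordinary maximum flows, D. Goldfarb and J. Hao [9] later obtained a polynomial bound by choosing the entering arc well, and it is natural to ask which entering rules can do the same for balanced flows.

Cui's method raises the flow value parametrically from zero. The classical way to steer such a method, going back to S. Gass and T. Saaty [8], is to keep the solution optimal for an auxiliary cost function. The resulting paths are the *coherent monotone paths* of L. J. Billera and B. Sturmfels [2]. Examples of N. Zadeh [13] and P. J. Carstensen [5] show that particular costs can produce exponentially many steps in parametric flow problems. Here, however, the algorithm is free to choose the costs. For ordinary flows this freedom suffices: T. Brunsch et al. [4] proved that independent uniform costs give $O(|V||A|)$ augmentations in expectation.

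Recently, A. E. Black and L. Xue [3] found $(d+1)$-dimensional polytopes with $(2d+1)(d+1)+1$ facets on which all coherent monotone paths for a given objective have length at least $2^{d-1}-1$. This is the closest earlier result. Their construction rotates and compresses polyhedra, and these operations do not preserve network structure. Indeed, they cite network flows as a case in which perturbing the costs succeeds.

We show that for balanced flows no choice of costs helps. In Sections 3 and 4 we build one network with $m$ arcs on which every nontrivial cost function leads to $2^{\Omega(\sqrt m)}$ pivots. The costs may be random, lexicographic, or computed from the whole input in unlimited time. The balancing rates can be taken exponentially close to a constant. The bound concerns cost-guided rules, and we make no claim about other entering rules.

Cui treats a constant balancing rate as a special case. In Section 5 we show that the number of distinct rates determines, up to a constant factor, the exponent in the worst-case length of the shortest coherent path. In Section 6 we improve the bound of [3] for general polytopes with $n$ facets from $2^{\Omega(\sqrt n)}$ to $2^{\Omega(n)}$, which is optimal up to the constant in the exponent.

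Like [3], we cover all cost functions by several hard instances and then merge the instances. That paper uses $d+1$ instances. We need only ten for networks and two for polytopes, and our way of merging them preserves network structure.

## 2. Cost-Guided Pivoting

Let $N=(G=(V,A),c,\alpha,\beta,s,t)$ be a network on a connected directed graph with $m$ arcs, parallel arcs being allowed. The capacity function $c$, the balancing rate function $\alpha$ and the function $\beta$ are nonnegative. Arc $a$ goes from $\partial^+a$ to $\partial^-a$. For $z\ge0$, let $F(z)$ be the set of $s$-$t$ flows $\varphi$ of value $z$ satisfying

$$0\le\varphi(a)\le c(a,z):=\min\{c(a),\ \alpha(a)z+\beta(a)\}\qquad(a\in A).\tag{2.1}$$

These are the *balanced flows*. The pairs $(z,\varphi)$ with $\varphi\in F(z)$ form a polytope $Q$, on which $z$ ranges over an interval $[0,z^*]$. The problem is to find a flow in $F(z^*)$.

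For a cost function $w:A\to\mathbb R$, put

$$f_w(z)=\min\{w\cdot\varphi\mid\varphi\in F(z)\}\qquad(0\le z\le z^*).\tag{2.2}$$

This function is convex and piecewise linear. Let $\nu(N,w)$ be its number of pieces. We call $w$ *trivial* if $w\cdot\varphi$ is constant on each $F(z)$. We call $w$ *generic* if the minimizer in (2.2) is unique for every $z$. For generic $w$ the minimizers trace a path of $\nu(N,w)$ edges of $Q$. These are the coherent monotone paths of $Q$ with respect to $z$.

The method of [6] keeps a spanning tree $T$, a set $L$ of arcs at zero and a set $U$ of arcs at their upper bounds $c(a,z)$. Each iteration raises $z$ over an interval, possibly a single point, on which the flow is affine in $z$. All but at most $m+1$ iterations end in a pivot, where a blocking tree arc is replaced by an eligible arc of its fundamental cut set.

We say that a run is *guided by $w$* if every flow it passes through attains the minimum in (2.2). Such runs are produced as follows. For a potential $\pi:V\to\mathbb R$, write

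$$w^\pi(a)=w(a)+\pi(\partial^+a)-\pi(\partial^-a),\tag{2.3}$$

and choose $\pi$ with $w^\pi=0$ on $T$. Start with $w^\pi\ge0$ on $L$ and $w^\pi\le0$ on $U$, and always enter an eligible arc of least $|w^\pi(a)|$. This is the dual ratio test, and it preserves the sign conditions. In the networks constructed below, a shortest path tree from $s$ with $U=\emptyset$ is a suitable start.

In a guided run, $f_w$ is affine on the interval of each iteration. Hence we have the following, however ties and leaving arcs are decided.

**Lemma 2.1.** A run guided by $w$ has at least $\nu(N,w)$ iterations and at least $\nu(N,w)-m-1$ pivots. □

We shall use one elementary fact repeatedly. Suppose that the right-hand side of a linear program is affine in a parameter and that the optimal value is affine on an interval. Then *the linear interpolation of optimal solutions at the two ends is optimal throughout the interval*.

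We also need a way to merge parametric problems. A *system* on a real vector space $X$ is a finite list of inequalities

$$\ell(x)\le\xi+\eta\lambda,\tag{2.4}$$

where $\ell$ is linear, $\xi\ge1$, $\eta\ge1$, and $\lambda$ is a parameter. Given finitely many systems $\Sigma_1,\Sigma_2,\dots$ and a number $R>1$, their *join* has parameter $y$. For each inequality (2.4) of $\Sigma_i$, it contains the inequality

$$\ell(x)\le R^i\xi+R^{-i}\eta y.\tag{2.5}$$

**Lemma 2.2.** Suppose that, for $1\le\lambda\le\bar\lambda$, every solution of each system satisfies $\ell(x)\le R$ for all left-hand sides $\ell$ of all the systems. Then for $y=R^{2i}\lambda$ with $1\le\lambda\le\bar\lambda$, the solutions of the join are exactly $R^i$ times the solutions of $\Sigma_i$ at $\lambda$.

*Proof:* Put $x=R^ix'$. An inequality coming from $\Sigma_j$ becomes $\ell(x')\le R^{j-i}\xi+R^{i-j}\eta\lambda$. For $j=i$ this is the original inequality. For $j\ne i$ its right-hand side is at least $R$, so it follows from $\Sigma_i$. □

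We call $[R^{2i},\bar\lambda R^{2i}]$ the $i$-th *window*.

## 3. Ten Parametric Circulation Problems

Flows and circulations in this section may take either sign on an arc.

### 3.1 A counting network

Our building block is a base-$q$ variant of the parametric minimum cut examples of Carstensen [5] and K. Mulmuley [12]. We need to control its augmenting paths as well as its cuts, so we give it in full.

Fix integers $q\ge2$ and $h\ge1$. For $1\le i\le h$, put

$$B=q^h,\quad M=4B^2,\quad \varepsilon_i=M^{h+1-i},\quad g_i=q^{h-i},\quad \gamma_i=(q-1)\sum_{j<i}g_j=B-qg_i.\tag{3.1}$$

The acyclic graph $K$ has a source $\sigma$, a sink $\tau$, and inner vertices $u^+_{il},u^-_{il}$ of *level* $i$, where $1\le i\le h$ and $1\le l\le q-1$. Its arcs $e$ and their weights $\bar p(e,\lambda)$ are as follows.

| arcs | $\bar p(e,\lambda)$ |
|---|---|
| $(\sigma,u^+_{il})$ and $(u^-_{il},\tau)$ | $\varepsilon_i(1+\lambda)$ |
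| $(u^+_{il},\tau)$ and $(\sigma,u^-_{il})$ | $\varepsilon_i(1+\gamma_i+2lg_i)$ |
| $(u^-_{jl'},u^+_{il})$ and $(u^+_{jl'},u^-_{il})$, for all $j<i$ and all $l,l'$ | $\varepsilon_ig_j$ |

The number of arcs is

$$\mu=4h(q-1)+h(h-1)(q-1)^2\le h^2q^2.\tag{3.2}$$

The *width* of $e$ is $p(e,\lambda)=\bar p(e,\lambda)+\lambda$. Throughout this section $1\le\lambda\le2B$, so that

$$p(e,\lambda)\le M^h(4B+1)\le W:=M^{h+1}.\tag{3.3}$$

For $n=0,\dots,B-1$, write $n=\sum_i d_ig_i$ with digits $0\le d_i<q$, and define

$$\lambda_n=2n+1,\qquad S_n=\{\sigma\}\cup\{u^+_{il}\mid l\le d_i\}\cup\{u^-_{il}\mid l>d_i\}.\tag{3.4}$$

These sets are distinct and have equal size, so none contains another.

Let $x$ be a $\sigma$-$\tau$ flow with $|x(e)|\le p(e,\lambda)$ for all $e$. A *residual step* traverses an arc forward if $x(e)<p(e,\lambda)$, or backward if $x(e)>-p(e,\lambda)$. We say that $x$ *saturates* $S_n$ if no residual step leaves $S_n$. The signed incidence vector of a path $P$ is denoted by $\chi(P)$.

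**Lemma 3.1.** For $\lambda$ sufficiently close to $\lambda_n$, every such flow $x$ has the following properties.

(i) Every vertex of $S_n$ is reachable from $\sigma$ by residual steps.

(ii) If $x$ does not saturate $S_n$, there is a residual $\sigma$-$\tau$ path $P$ with $\chi(P)=\chi(P_1)-\chi(P_2)+\chi(P_3)$ for some directed $\sigma$-$\tau$ paths $P_1,P_2,P_3$ of $K$.

*Proof:* Let $v$ be an inner vertex of level $i$. Its *main arcs* are the arcs entering $v$ and the arc $(v,\tau)$. Add the weights $\bar p$ of the main arcs whose other end is in $S_n$, and subtract those of the remaining main arcs. With $n_i=\sum_{j<i}d_jg_j$, the result for $v=u^+_{il}$ is

$$\varepsilon_i\bigl[(1+\lambda)+(\gamma_i-n_i)-n_i-(1+\gamma_i+2lg_i)\bigr]=\varepsilon_i(\lambda-2n_i-2lg_i).\tag{3.5}$$

For $v=u^-_{il}$ it is the negative of (3.5). Since $d_ig_i\le n-n_i<(d_i+1)g_i$, the result at $\lambda=\lambda_n$ is at least $\varepsilon_i$ if $v\in S_n$, and at most $-\varepsilon_i$ otherwise.

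The other arcs at $v$ have total weight $(q-1)g_i\sum_{j>i}\varepsilon_j\le2B\varepsilon_i/M\le\varepsilon_i/4$. The degree of $v$ is $2+(h-1)(q-1)\le B$, so passing from weights to widths adds at most $2B^2\le\varepsilon_i/2$ in total.

Call a main arc *supporting* if its other end is on the same side of the cut $S_n$ as $v$. We have shown that the supporting arcs have greater total width than all other arcs at $v$ together. This strict inequality persists for $\lambda$ near $\lambda_n$. By conservation at $v$, some supporting arc therefore allows a residual step into $v$, and some supporting arc allows a residual step out of $v$.

If $v\in S_n$, its supporting arcs come from $\sigma$ or from lower levels of $S_n$. By induction on the level, there is a residual path from $\sigma$ to $v$ inside $S_n$ that uses forward steps only. This proves (i). If $v\notin S_n$, the same induction gives a residual path from $v$ to $\tau$ outside $S_n$, consisting of backward steps followed by one arc into $\tau$.

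Now suppose that a residual step leaves $S_n$. Extend it by these two kinds of paths to a $\sigma$-$\tau$ path $P$. Then $P$ goes forward from $\sigma$ to an inner vertex $v$, backward to an inner vertex $v'$ (possibly $v'=v$), and finally along $(v',\tau)$. Let $P_1$ be the first part followed by $(v,\tau)$. Let $P_2$ consist of $(\sigma,v')$, the reversed second part, and $(v,\tau)$. Let $P_3$ consist of $(\sigma,v')$ and $(v',\tau)$. These paths satisfy (ii). □

### 3.2 A ring of five copies

Let $H$ consist of copies $K_1,\dots,K_5$ of $K$, with the sink of each identified cyclically with the source of the next. Let $X$ be the space of circulations of $H$. A circulation induces flows of the same value in all five copies. Put $R=2\mu W$. For $j=1,\dots,5$, define the system $\Sigma_j^+$ on $X$ by

$$-p(e,\lambda)\le x(e)\le p(e,\lambda)\qquad(e\in K_j),\tag{3.6}$$

$$-(1+\lambda)\le x(e)\le R+\lambda\qquad(e\notin K_j).\tag{3.7}$$

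The system $\Sigma_j^-$ is obtained by replacing $x$ with $-x$. The zero circulation satisfies all ten systems.

*The upper bounds in (3.7) are never attained.* Indeed, the common flow value is at most $\mu W$ by (3.6). Since $K$ is acyclic, each of its arcs leaves some $\sigma$-$\tau$ cut that no arc enters. Hence for $e\notin K_j$,

$$x(e)\le\mu W+(\mu-1)(1+\lambda)<R.\tag{3.8}$$

In particular, every solution of each of the ten systems satisfies $|x(e)|\le R$ on all arcs.

**Lemma 3.2.** Let $\omega$ be a cost function on the arcs of $H$ such that $\omega\cdot x$ is not identically zero on $X$. Then, for at least one of the ten systems, the minimum of $\omega\cdot x$ has at least $B$ pieces as a function of $\lambda\in[1,2B]$.

*Proof:* Let $\mathrm{lo}_i$ and $\mathrm{hi}_i$ be the least and the greatest cost of a directed source-to-sink path of $K_i$. Put $\delta_i=\mathrm{hi}_i-\mathrm{lo}_i$, choose $j$ minimizing $\delta_j$, and set

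$$\theta^+=\sum_i\mathrm{lo}_i+2\delta_j,\qquad\theta^-=-\sum_i\mathrm{hi}_i+2\delta_j.\tag{3.9}$$

Then

$$\theta^++\theta^-=4\delta_j-\sum_i\delta_i\le-\frac15\sum_i\delta_i.\tag{3.10}$$

If both numbers in (3.9) were nonnegative, all $\delta_i$ and $\sum_i\mathrm{lo}_i$ would vanish. Every directed cycle of $H$ would then have cost zero. These cycles span $X$ because $H$ is strongly connected, so this contradicts the hypothesis.

Replacing $\omega$ by $-\omega$ interchanges $\theta^+$ with $\theta^-$, and the problem on $\Sigma_j^+$ with that on $\Sigma_j^-$. We may therefore assume $\theta^+<0$ and consider $\Sigma_j^+$.

For $\lambda$ near $\lambda_n$, every optimal circulation saturates $S_n$ in $K_j$. Otherwise Lemma 3.1(ii) gives a residual path through $K_j$ of cost at most $2\,\mathrm{hi}_j-\mathrm{lo}_j=\mathrm{lo}_j+2\delta_j$. By (3.8), more flow can also be sent along a cheapest directed path of each other copy. Together these paths form a residual cycle of cost at most $\theta^+<0$, contradicting optimality.

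Suppose that the optimal value is affine on $[\lambda_n,\lambda_{n+1}]$. Interpolation gives optimal circulations $x_\lambda$ that are affine in $\lambda$ on this interval. Saturation of $S_n$ is a set of equations $x_\lambda(e)=\pm p(e,\lambda)$ between affine functions. They hold near $\lambda_n$, and hence also at $\lambda_{n+1}$. But at $\lambda_{n+1}$, Lemma 3.1(i) gives a residual path from $\sigma$ to a vertex of $S_{n+1}-S_n$, a contradiction. Thus each of the $B-1$ intervals $(\lambda_n,\lambda_{n+1})$ contains a breakpoint. □

## 4. Networks That Are Hard for Every Nontrivial Cost

Let $\Sigma$ be the join of the ten systems, with $R=2\mu W$ and $\bar\lambda=2B<R$. Lemma 2.2 applies, and all windows lie in $[0,R^{21}]$. For each arc $e$ of $H$, the join has ten upper bounds on $x(e)$ and ten on $-x(e)$.

Replace $e$ by a path of twenty *inner arcs*, directed alternately forward and backward, the first one forward. Assign the bounds on $x(e)$ to the forward arcs and the bounds on $-x(e)$ to the backward arcs, one to each. For an inner arc $a$, put $x_a=x(e)$ or $x_a=-x(e)$ accordingly. The map $x\mapsto(x_a)$ is a bijection from $X$ onto the circulations on the inner arcs, and $\Sigma$ takes the form

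$$x_a\le\xi_a+\eta_ay\qquad(a\text{ inner}).\tag{4.1}$$

Here $\xi_a\ge R$. Each $\eta_a$ is one of $1,1+\varepsilon_1,\dots,1+\varepsilon_h$ divided by one of $R,\dots,R^{10}$. Thus $0<\eta_a\le1/M$, and the $\eta_a$ take at most $10(h+1)$ values. In the $i$-th window, every solution of (4.1) satisfies

$$|x_a|\le R^{i+1}\le y.\tag{4.2}$$

There are $m_0=100\mu$ inner arcs. Each vertex is either the tail of all its inner arcs or the head of all of them. Add vertices $s$ and $t$, and for each inner arc $a$ add two *outer arcs* $(s,\partial^+a)$ and $(\partial^-a,t)$. The resulting graph $G$ is acyclic and has $m=300\mu$ arcs. We define two networks on it.

**Network $N_1$.** Outer arcs have $\alpha=1/m_0$ and $\beta=0$. An inner arc has $\alpha(a)=(1+\eta_a)/m_0$ and $\beta(a)=\xi_a$. Every arc has capacity $c(a)=\alpha(a)m_0R^{21}+\beta(a)$.

**Network $N_2$.** Here $\beta\equiv0$. Put $\kappa_a=\xi_a-\eta_a\ge1$ and $\kappa=\sum_a\kappa_a$. An inner arc $a$ has rate $1$ and capacity $\xi_a$. Its two outer arcs have rate $\kappa_a/\kappa$ and capacity $\kappa_a$.

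Since $\log R=O(h^2\log q)$, all data are rational numbers of $O(m)$ bits.

**Theorem 4.1.** The networks $N_1$ and $N_2$ have $m\le300h^2q^2$ arcs. In each of them, every nontrivial cost function $w$ satisfies $\nu(N_i,w)\ge q^h$. The balancing rates of $N_1$ take at most $10h+11$ values, all within a factor $1+q^{-2h}$ of one another.

*Proof:* The statements on size and rates follow from the construction. In both networks, the arcs leaving $s$ have $\beta=0$ and rates summing to $1$, and so do the arcs entering $t$. Hence every outer arc $a$ carries exactly $\alpha(a)z$ in a balanced flow of value $z$.

Subtracting from each inner arc the flow on either of its outer arcs leaves a circulation. Define $\omega$ on $H$ by $\omega\cdot x=\sum_{a\text{ inner}}w(a)x_a$. If $\omega$ vanished on $X$, the cost of a balanced flow would depend only on its value. Since $w$ is nontrivial, Lemma 3.2 applies. By Lemma 2.2, the function

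$$g(y)=\min\{\omega\cdot x\mid x\in X\text{ satisfies (4.1)}\}\tag{4.3}$$

has at least $B=q^h$ pieces in some window.

In $N_1$, put $z=m_0y$ with $0\le y\le R^{21}$. The flow on the inner arcs is $\varphi(a)=y+x_a$ with $x\in X$, and (2.1) becomes

$$-y\le x_a\le\xi_a+\eta_ay.\tag{4.4}$$

In a window the left inequality is redundant by (4.2). There $f_w(m_0y)$ differs from $g(y)$ by a linear function, which proves the claim for $N_1$.

In $N_2$, put $z=\kappa y/(1+y)$ and write $\varphi(a)=(\kappa_ay+x_a)/(1+y)$ with $x\in X$. The constraints of rate $1$ hold automatically because $G$ is acyclic. The bounds $0\le\varphi(a)\le\xi_a$ become

$$-\kappa_ay\le x_a\le\xi_a+\eta_ay.\tag{4.5}$$

Again the left inequality is redundant in a window, and there $(1+y)f_w(z)$ differs from $g(y)$ by a linear function of $y$. Since $(1+y)z=\kappa y$, the function $g$ is affine on any interval of the window where $f_w$ is affine in $z$. This proves the claim for $N_2$. □

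Taking $q=2$ and using Lemma 2.1, we obtain:

**Theorem 4.2.** For every $h\ge1$ there is an acyclic network with $m=300h(h+3)$ arcs on which every run of Cui's method guided by a nontrivial cost function makes at least $2^h-m-1=2^{\Omega(\sqrt m)}$ pivots. One may require either that all rates lie within a factor $1+4^{-h}$ of one another, or that $\beta\equiv0$. □

Network $N_2$ is a capacitated transportation problem in which all supplies and demands are multiplied by a common factor. Its trivial cost functions form a proper subspace. Hence random costs with any joint density give exponentially many breakpoints with probability one. The polynomial bound of [4] therefore does not extend from one source and one sink to proportional supplies and demands.

Changing the costs a limited number of times does not help either. List the ten systems $J$ times before joining them, and build $N_1$ with paths of $20J$ arcs and with $R^{20J+1}$ in place of $R^{21}$. For $q=2$ this gives $m=300Jh(h+3)$. Suppose that a run has at most $J$ consecutive phases, each guided by its own nontrivial cost function. Then some phase covers one of the $J$ groups of ten windows, and so has at least $2^h=2^{\Omega(\sqrt{m/J})}$ iterations.

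## 5. Networks with Few Balancing Rates

We now show that the dependence on the number of rates in Theorem 4.1 is of the right order. The proof combines two known devices. One is to count only those vertices of a shadow that are optimal with a margin, in the spirit of J. A. Kelner and D. A. Spielman [10]. The other is to replace a real vector by a bounded one with the same signs on small integer vectors, as in A. Frank and É. Tardos [7].

**Theorem 5.1.** Let $N$ have $m$ arcs and at most $k$ distinct balancing rates. Let the costs $w(a)$ be independent with density $e^{-|u|}/2$. Then $w$ is generic with probability one, and the expectation of $\nu(N,w)$ is at most $6(m+2)^{k+5}$.

*Proof:* With probability one no cycle has signed cost zero, and then $w$ is generic. Call a vertex $(z,\varphi)$ of $Q$ *visited* if $\varphi$ attains $f_w(z)$. For generic $w$, the breakpoints of $f_w$ correspond bijectively to the visited vertices with $0<z<z^*$.

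A flow $\varphi\in F(z)$ is optimal if and only if some potential $\pi$ satisfies

$$w^\pi(a)\ge0\ \text{ if }\varphi(a)<c(a,z),\qquad w^\pi(a)\le0\ \text{ if }\varphi(a)>0.\tag{5.1}$$

Put $\zeta(a)=1$ if $0=\varphi(a)<c(a,z)$, put $\zeta(a)=-1$ if $0<\varphi(a)=c(a,z)$, and put $\zeta(a)=0$ otherwise. Call the vertex *firm* if it is visited for the cost function $w-\zeta/m$. By (5.1), a firm vertex is also visited for $w$. Translation by $\zeta/m$ changes the joint density by a factor of at most $e$. Thus, for each vertex,

$$\Pr(\text{visited})\le e\Pr(\text{firm}).\tag{5.2}$$

It remains to count firm vertices for a fixed generic $w$.

Cut $(0,z^*)$ at the at most $m$ points where some $c(a,\cdot)$ changes slope, and fix one resulting open interval $I$. Let $\rho_1,\dots,\rho_k$ be distinct positive numbers that include all positive rates. Let $A_j$ be the set of arcs for which $c(a,\cdot)$ has slope $\rho_j$ on $I$. By duality, $f_w(z)$ is the maximum over $\pi$ of

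$$D_\pi(z)=z(\pi(t)-\pi(s))+\sum_{a\in A}c(a,z)\min\{0,w^\pi(a)\}.\tag{5.3}$$

On $I$, the function $D_\pi$ is affine with slope $\rho\cdot Y(\pi)$, where $\rho=(1,\rho_1,\dots,\rho_k)$ and

$$Y_0(\pi)=\pi(t)-\pi(s),\qquad Y_j(\pi)=\sum_{a\in A_j}\min\{0,w^\pi(a)\}.\tag{5.4}$$

Consider the vectors $r\in\mathbb R^{k+1}$ that satisfy, for all integer vectors $b$ with $\|b\|_1\le m+1$,

$$r\cdot b\ge1\ \text{ if }\rho\cdot b>0,\qquad r\cdot b=0\ \text{ if }\rho\cdot b=0.\tag{5.5}$$

They form a polyhedron in the positive orthant, and it contains a multiple of $\rho$. Take a vertex $r$. Cramer's rule gives $\|r\|_\infty\le(m+2)^{k+1}$. Put $\Psi(\pi)=r\cdot Y(\pi)$.

For the $i$-th piece of $f_w$ in $I$, let $\pi_i$ be the potential of an optimal spanning tree at an interior point of that piece. Then $D_{\pi_i}=f_w$ on the whole piece. The difference $\pi_i(t)-\pi_i(s)$ and all reduced costs are signed sums of costs along paths or cycles. Hence

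$$|\Psi(\pi_i)|\le(m+1)(m+2)^{k+1}\|w\|_1.\tag{5.6}$$

Let $(z,\varphi)$ be the vertex between pieces $i$ and $i+1$. We claim that $\Psi(\pi_{i+1})-\Psi(\pi_i)$ is nonnegative, and is at least $1/m$ if the vertex is firm.

Let $\Pi$ be the set of potentials satisfying (5.1), that is, the maximizers of (5.3) at $z$. Each gives a supporting line of $f_w$ at $z$. Thus $\pi_i$ minimizes and $\pi_{i+1}$ maximizes $\rho\cdot Y$ on $\Pi$.

On $\Pi$, the value $Y_j(\pi)$ is the sum of $w^\pi(a)$ over the saturated arcs of $A_j$. Hence $Y(\pi')-Y(\pi)=\Gamma(\pi'-\pi)$ on $\Pi$ for a linear map $\Gamma$ that vanishes on constants. For every $S\subseteq V$, the vector $\Gamma(\mathbf 1_S)$ is integral and has $\ell_1$-norm at most $m+1$.

For $\pi,\pi'\in\Pi$, decompose their difference into its nested upper level sets:

$$\pi'-\pi=\text{constant}+\sum_l\theta_l\mathbf 1_{V_l},\qquad\theta_l>0.\tag{5.7}$$

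Each $\pi+\theta_l\mathbf 1_{V_l}$ lies in $\Pi$, because each of its reduced costs lies between those of $\pi$ and $\pi'$. If $\pi$ minimizes $\rho\cdot Y$, then $\rho\cdot\Gamma(\mathbf 1_{V_l})\ge0$ for all $l$, and (5.5) gives $\Psi(\pi')\ge\Psi(\pi)$. The same argument applies to maximizers. Therefore

$$\Psi(\pi_{i+1})-\Psi(\pi_i)=\max_\Pi\Psi-\min_\Pi\Psi\ge0.\tag{5.8}$$

Since the slope of $f_w$ increases at $z$, some level set $S$ of $\pi_{i+1}-\pi_i$ has $\rho\cdot\Gamma(\mathbf 1_S)>0$. No arc with $0<\varphi(a)<c(a,z)$ crosses $S$, because such an arc has reduced cost zero under both potentials. If the vertex is firm, there is $\pi\in\Pi$ with $\zeta(a)w^\pi(a)\ge1/m$ whenever $\zeta(a)\ne0$. Then $\pi+\mathbf 1_S/m\in\Pi$, and by (5.5) the difference in (5.8) is at least $1/m$. This proves the claim.

By (5.6), there are at most $2m(m+1)(m+2)^{k+1}\|w\|_1$ firm vertices with $z\in I$. There are at most $m+1$ intervals, and $\|w\|_1$ has expectation $m$. By (5.2), the expectation of $\nu(N,w)$ is at most

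$$m+1+2e\,m^2(m+1)^2(m+2)^{k+1}\le6(m+2)^{k+5}.\qquad\square$$

Let $\nu^*(m,k)$ be the maximum length of a shortest coherent monotone path, over all networks with at most $m$ arcs and at most $k$ distinct rates. This quantity counts edges of $Q$ and does not include degenerate pivots.

**Theorem 5.2.** For fixed $\epsilon>0$, sufficiently large $m$, and $21\le k\le m^{1/2-\epsilon}$, we have $\nu^*(m,k)=m^{\Theta(k)}$.

*Proof:* The upper bound follows from Theorem 5.1. For the lower bound, take $N_1$ with $h=\lfloor(k-11)/10\rfloor\ge k/30$ and $q=\lfloor\sqrt{m/300}\,/h\rfloor\ge m^{\epsilon/2}$. In a window, $x=0$ satisfies (4.4) strictly, so $F(z)$ has more than one point. Every generic cost function is therefore nontrivial, and Theorem 4.1 gives $\nu^*(m,k)\ge m^{\epsilon k/60}$. □

## 6. General Polytopes

Without the network restriction, two systems of linear size suffice. The building block is a deformed cube of the kind known to have large shadows (see [1]).

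Let $d\ge3$, $1\le\lambda\le4$, $\theta=5+\lambda$ and $C_j=8^{d+1-j}$. Define the system $\Sigma_1$ on pairs $(x,x')\in\mathbb R^d\times\mathbb R^d$ by

$$x_1\le1+2\lambda,\qquad x_i\pm2x_{i-1}\le\theta\quad(2\le i\le d),\qquad-x_d\le\theta,\tag{6.1}$$

$$\pm x'_i-\sum_jC_jx_j\le\theta\sum_jC_j\qquad(1\le i\le d).\tag{6.2}$$

Let $\Sigma_2$ be the same system with $x$ and $x'$ interchanged. Each has $4d$ inequalities. Backward induction in (6.1) gives $|x_i|\le\theta$ for all $i$, so the solutions are bounded and Lemma 2.2 applies for large $R$. The join, together with $0\le y\le4R^4$, defines a polytope. It is full-dimensional because $x=x'=0$ satisfies the join strictly.

**Theorem 6.1.** This polytope has dimension $2d+1$ and at most $8d+2$ facets. For every linear function that is not a multiple of $y$, its minimum over the slice at $y$ has at least $2^{d-3}$ pieces as a function of $y$. In particular, every coherent monotone path with respect to $y$ has at least $2^{d-3}$ edges.

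*Proof:* A multiple of $y$ does not affect the pieces, so write the function as $w\cdot x+w'\cdot x'$. By symmetry and scaling, assume $\|w\|_1\le\|w'\|_1=1$. By Lemma 2.2, it suffices to treat $\Sigma_1$.

The inequalities (6.2) say that $\|x'\|_\infty\le\sum_jC_j(x_j+\theta)$, and this bound is nonnegative. After minimizing over $x'$, it remains to maximize $\sum_j(C_j-w_j)x_j$ subject to (6.1). We claim that the only maximizer is

$$x_1=1+2\lambda,\qquad x_i=\theta-2|x_{i-1}|\quad(2\le i\le d).\tag{6.3}$$

Given any other feasible $x$, let $i$ be the last index at which (6.3) fails. Raise $x_i$ to its upper bound, say by $\Delta>0$, and recompute the later coordinates by (6.3). All coordinates stay in $[-\theta,\theta]$, and $x_j$ changes by at most $2^{j-i}\Delta$. The objective increases by at least

$$\Delta\Bigl(C_i-1-\sum_{j>i}2^{j-i}\cdot2C_j\Bigr)\ge\Delta\Bigl(\frac{C_i}{3}-1\Bigr)>0.\tag{6.4}$$

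This proves the claim.

As $\lambda$ goes from $1$ to $4$, the ratio $x_1/\theta$ rises from $1/2$ to $1$. Hence $x_2/\theta$ falls from $0$ to $-1$, and $x_3/\theta$ falls from $1$ to $-1$. Each further application of $u\mapsto1-2|u|$ doubles the number of intervals of monotonicity, so $x_d/\theta$ has $2^{d-3}$ of them. On a piece of the optimal value function, interpolation shows that the maximizer (6.3) is affine in $\lambda$, and then $x_d/\theta$ is monotone. There are thus at least $2^{d-3}$ pieces. □

A polytope with $n$ facets has at most $2^n$ vertices. Hence, over all polytopes with at most $n$ facets and all objectives, the greatest length of a shortest coherent monotone path is $2^{\Theta(n)}$.
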